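\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmin}{\beta_{\min}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\begin{center}
{\bf\LARGE On the Statistical Optimality of Acceleration\\[4pt] in Robust and Private Estimation}\\
\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Robust and private estimators are often built by feeding estimated gradients to an optimizer, and each iteration is paid for in fresh samples or in privacy budget. We study whether this price is an artifact of the method, and show that in the worst case no estimator can avoid it. If the risk is convex and $\tau_u$-smooth on the unit ball and the loss gradients have variance at most $\sigma^2>0$, the dimension-free minimax excess risk is of order $\tau_u/n^2+\sigma/\sqrt n$. Nesterov's rate is therefore a statistical lower bound, valid for estimators with unrestricted access to the data and unlimited computation. We then determine, up to logarithmic factors, the worst-case sample complexity of optimization in terms of the sample complexity of estimating one gradient. We do so without privacy, under pure differential privacy, and under approximate differential privacy. For instance, a gradient error of $1/(n\epsilon)$ under pure privacy leads to the minimax rate $(n\epsilon)^{-4/5}$. An accelerated method is optimal in all three cases. The lower bounds use secret sharing, packing, and fingerprinting on graphs of large girth.
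\end{abstract}

\section{Introduction}

A general way to obtain a robust or private estimator is to estimate the gradient of the risk at a fixed point, and to call this subroutine inside a first-order method \cite{Prasad,BST,TTZ}. The subroutine is only guaranteed to work at points that do not depend on its data, and each private call spends part of the privacy budget. A method with $T$ iterations therefore divides the sample, or the budget, into $T$ parts. Marchis and Loh \cite{ML} observed that faster optimizers then come with better statistical guarantees. They developed this idea for accelerated versions of the Frank-Wolfe method and of gradient descent.

Their work leaves open whether the iteration count has anything to do with the statistical difficulty of the problem. The classical lower bounds \cite{NY,GN} say that Nesterov's method uses the fewest \emph{queries}. They say nothing about a statistician who holds the entire sample and may reuse it at will. The available evidence suggests that the dependence on $T$ can be removed. For convex Lipschitz losses, private optimization is no harder than private estimation of one gradient \cite{BST,FKT}, and a similar statement holds with heavy tails \cite{Lowy}. For convex losses and the goal of a small gradient, smoothness enters the sample complexity only logarithmically \cite{Foster}. In low dimensions, a covering argument replaces sample splitting \cite{Gao}.

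In Section~\ref{sec:moment}, we show that the dependence cannot be removed in general. We use the standard assumptions of stochastic approximation: the risk is convex and $\tau_u$-smooth, and the loss gradient has variance at most $\sigma^2$. Accelerated gradient descent with one fresh sample per step has excess risk $O(\tau_u/n^2+\sigma/\sqrt n)$ \cite{Lan}. We prove that \emph{no estimator} does better in high dimensions, however small $\sigma>0$ is. At $\sigma=0$, in contrast, a single sample determines the minimizer. For strongly convex risks with condition number $\kappa$, order $\sqrt\kappa$ samples are needed before any estimator comes close to the minimizer.

In Section~\ref{sec:general}, we allow arbitrary gradient estimators, as in \cite{Prasad,ML}. Suppose that one gradient can be estimated to accuracy $\beta$ from $m(\beta)$ samples, or from about $m(\beta)/\epsilon$ samples under privacy. We show that the worst-case sample size for excess risk $\alpha$ is governed by
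\begin{equation}\label{eq:Phi}
\Phi_s(\alpha)=\max_{1\le t\le\sqrt{\tau_u/\alpha}}\ t^s\,m(\alpha\sqrt t).
\end{equation}
Up to logarithmic factors, it equals $\Phi_1$ without privacy, $\Phi_1/\epsilon$ under pure privacy, and $\Phi_{1/2}/\epsilon$ under approximate privacy. The range of $t$ ends at Nesterov's iteration count. Table~\ref{tab} lists some consequences.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Setting and quantity} & \textbf{GD} & \textbf{AGD} & \textbf{Lower bound}\\
\hline
Gradient variance $\sigma^2$; excess risk & $\frac{\tau_u}{n}+\frac{\sigma}{\sqrt n}$ & $\frac{\tau_u}{n^2}+\frac{\sigma}{\sqrt n}$ & Theorem~\ref{thm:main}\\
\hline
Strongly convex risk, small $\sigma$; sample size & $\kappa$ & $\sqrt\kappa$ & Corollary~\ref{cor:sc}\\
\hline
$\epsilon$-DP, gradient error $1/(n\epsilon)$; excess risk & $(n\epsilon)^{-2/3}$ & $(n\epsilon)^{-4/5}$ & Theorem~\ref{thm:lower}\\
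\hline
$(\epsilon,\delta)$-DP, gradient error $1/(n\epsilon)$; excess risk & $(n\epsilon)^{-1}$ & $(n\epsilon)^{-1}$ & Theorem~\ref{thm:lower}\\
\hline
$(\epsilon,\delta)$-DP, $m_0/\epsilon$ samples per gradient; sample size & $\frac{m_0}{\epsilon\alpha^{1/2}}$ & $\frac{m_0}{\epsilon\alpha^{1/4}}$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Guarantees from gradient descent (GD) and its accelerated version (AGD). Each lower bound matches AGD and holds for all estimators. The last three rows take $\tau_u=1$ and omit logarithmic factors.}
\label{tab}
\end{table}

The lower bounds are our main contribution. All of them start from a smoothed maximum of $T$ linear functions \cite{NY,GN}, whose directions must be discovered one after another. The new step is to enforce this order through the data, with no oracle. Without privacy, we use a form of secret sharing \cite{Shamir}. One sample computes the gradient at any fixed point, yet $n$ samples reveal only the first $n$ directions. Encryption has served related purposes in adaptive data analysis \cite{HU,NSSSU}, where the aim is to make a procedure overfit. Here the estimator chooses its own queries, and the minimizer itself must stay hidden. For the same reason, examples in which empirical risk minimization fails \cite{Feldman,CLY} do not suffice. Under privacy, we combine the chain with packing \cite{HT} and fingerprinting \cite{Tardos,BUV} arguments.

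The upper bounds assemble known tools. Accelerated methods tolerate both noise \cite{Lan} and bias \cite{dAsp}; see \cite{GDH} for recent work motivated by robustness. We reduce the bias of a gradient estimator by multilevel sampling \cite{BG,ACJJS}, which Ghazi et al.~\cite{Ghazi} used for private optimization with sparse gradients.

\section{Preliminaries}

Norms are Euclidean, and $[T]=\{1,\dots,T\}$. The letters $c$ and $C$ denote positive absolute constants unless stated otherwise.

\subsection{Preliminaries on Optimization}

Let $\cC$ be a compact convex subset of the unit ball of $\R^p$, with projection $\mathcal P_\cC$. A function is $\tau_u$-smooth if its gradient is $\tau_u$-Lipschitz on $\cC$. We use the following form of AGD. Start from $\theta_0=\xi_0\in\cC$, put $\gamma_k=2/(k+1)$, and iterate
\begin{equation}\label{eq:agd}
y_k=(1-\gamma_k)\theta_{k-1}+\gamma_k\xi_{k-1},\qquad
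\xi_k=\mathcal P_\cC(\xi_{k-1}-hkG_k),\qquad
\theta_k=(1-\gamma_k)\theta_{k-1}+\gamma_k\xi_k,
\end{equation}
where $G_k$ estimates the gradient at $y_k$. The next bound is essentially that of \cite{Lan,dAsp}. A proof is included in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:agd}
Let $F$ be convex and $\tau_u$-smooth on $\cC$. Suppose that, conditionally on the past, $e_k=G_k-\nabla F(y_k)$ satisfies $\|\E e_k\|\le b$ and $\E\|e_k\|^2\le s^2$. With $h=\min\{1/(4\tau_u),1/(sT^{3/2})\}$, we have
\[
\E F(\theta_T)-\min_\cC F\le\frac{16\tau_u}{T^2}+\frac{6s}{\sqrt T}+2b.
\]
\end{lemma}

\subsection{Preliminaries on Differential Privacy}

A randomized map $\hat\theta$ is $(\epsilon,\delta)$-DP if $\mathbb P(\hat\theta(\mathcal D)\in S)\le e^\epsilon\,\mathbb P(\hat\theta(\mathcal D')\in S)+\delta$ for all events $S$ and all datasets $\mathcal D,\mathcal D'$ of equal size that differ in one record. When $\delta=0$, we write $\epsilon$-DP. An adaptive composition of $\epsilon_i$-DP maps is $(\sum_i\epsilon_i)$-DP. An adaptive composition of $(\epsilon_i,\delta_i)$-DP maps with $\epsilon_i\le1$ is
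\begin{equation}\label{eq:comp}
\Big(\textstyle\sqrt{2\log(1/\delta_0)\sum_i\epsilon_i^2}+2\sum_i\epsilon_i^2,\ \ \delta_0+\sum_i\delta_i\Big)\text{-DP}
\end{equation}
for every $\delta_0\in(0,1)$ \cite{KOV}.

\subsection{The Statistical Settings and Models}

A \emph{model} consists of a dimension $p$, a set $\cC$, a sample space, a loss $\cL(\theta,z)$ that is differentiable in $\theta$, and a family of instances. We consider two kinds of instances.

In a \emph{population model}, an instance is a distribution $P$. The data are i.i.d.\ from $P$, and the objective is the risk $\cR(\theta)=\E_P\cL(\theta,z)$. In an \emph{empirical model}, an instance is a dataset from a prescribed family of admissible datasets, and the objective is $\frac1n\sum_i\cL(\theta,z_i)$. As in \cite[Section 3.1]{ML}, privacy is required for all datasets and accuracy for the admissible ones.

The objective is always convex and $\tau_u$-smooth. An \emph{estimator} is any randomized map from the data to $\cC$, and it may depend on the model. Its \emph{excess risk} is the objective at its output minus the minimum over $\cC$.

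\section{Acceleration under Moment Conditions}\label{sec:moment}

We begin with population models in which $\cC$ is the unit ball and
\begin{equation}\label{eq:var}
\E_P\nabla\cL(\theta,z)=\nabla\cR(\theta),\qquad \E_P\|\nabla\cL(\theta,z)-\nabla\cR(\theta)\|^2\le\sigma^2,\qquad\forall\theta\in\cC.
\end{equation}
This is the condition behind the median-of-means gradient estimator \cite{Minsker,Prasad}.

\subsection{Smooth Risks}

The following result is proved in Appendix~\ref{app:moment}.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $\tau_u,\sigma>0$. With the outer supremum taken over population models on unit balls that satisfy \eqref{eq:var},
\[
\max\left\{\frac{\tau_u}{64(n+1)^2},\ \frac{\sigma}{4\sqrt n}\right\}
\le\sup_{\text{model}}\ \inf_{\hat\theta}\ \sup_P\ \E\Big[\cR(\hat\theta)-\min_\cC\cR\Big]
\le\frac{16\tau_u}{n^2}+\frac{6\sigma}{\sqrt n}.
\]
The first lower bound holds with a finite sample space and a continuously differentiable loss.
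\end{theorem}

\begin{remark}
The idea of the construction is as follows. The risk depends on orthogonal directions $v_1,\dots,v_T$. Its gradient at $\theta$ involves $v_{t+1}$ only if $\theta$ is correlated with $v_t$. A sample contains almost all of $v_1$. It also contains an encryption of almost all of $v_{t+1}$, under keys that form a small random part of $v_t$. A fixed $\theta$ correlated with $v_t$ is very likely to contain enough of these keys. However, each sample omits its own keys, and the omissions propagate from one level to the next. As a result, every further level requires one more sample.
\end{remark}

\subsection{Strongly Convex Risks}

The same construction applies to parameter estimation. We write $\theta_*$ for the minimizer of the risk. The proof is in Appendix~\ref{app:sc}.

\begin{corollary}\label{cor:sc}
Let $\sigma>0$ and $\kappa\ge1+64n^2$. There is a model satisfying \eqref{eq:var}, with $1$-strongly convex and $\kappa$-smooth risks and $\nabla\cR(\theta_*)=0$, in which every estimator has $\sup_P\E\|\hat\theta-\theta_*\|\ge1/4$.
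\end{corollary}

Conversely, Lemma~\ref{lem:agd} gives $\E\|\theta_n-\theta_*\|^2\le32\kappa/n^2+12\sigma/\sqrt n$. For small $\sigma$, the threshold is thus $n\asymp\sqrt\kappa$.

\subsection{Comparisons}

For bounded condition numbers, \cite[Section 4.2]{ML} found that acceleration changes only constants. Corollary~\ref{cor:sc} describes what happens as $\kappa$ grows. A single sample can already be an arbitrarily accurate gradient estimator, and the minimum sample size is nevertheless of the order of Nesterov's iteration count.

Two features of the hard model reconcile Theorem~\ref{thm:main} with \cite{Foster,Gao}. The individual losses are not convex, although the risk is. The dimension is very large, and it grows as $\sigma$ decreases.

\section{Acceleration with General Gradient Estimators}\label{sec:general}

We now assume only that gradients can be estimated. A \emph{gradient estimator with error $\beta$} is a randomized map $g(\theta,\mathcal D)$ such that $\E\|g(\theta,\mathcal D)-\nabla F(\theta)\|^2\le\beta^2$ for every fixed $\theta\in\cC$ and every instance, where $F$ is the objective. This is a mean-square version of \cite[Definition 3.1]{ML} with a purely additive error.

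\begin{definition}
A model has \emph{profile} $m$ in one of the following regimes if the stated property holds for all $\beta\ge\bmin$, $\epsilon\in(0,1]$, and $\delta\in(0,1/2)$.
\begin{itemize}
\item[(S)] Population model, no privacy: there is a gradient estimator with error $\beta$ whenever $n\ge m(\beta)$.
\item[(P)] Empirical model, pure privacy: there is one that is $\epsilon$-DP for each $\theta$ whenever $n\ge m(\beta)/\epsilon$.
\item[(A)] Empirical model, approximate privacy: there is one that is $(\epsilon,\delta)$-DP for each $\theta$ whenever $n\ge m(\beta)\log(1/\delta)/\epsilon$.
\end{itemize}
\end{definition}

In regimes (P) and (A), the final estimator must be $\epsilon$-DP and $(\epsilon,\delta)$-DP, respectively, with $\epsilon\le1$ and $\delta<1/2$. We fix a target $0<\alpha\le c_0\tau_u$ and any $0<\bmin\le\alpha^2/\tau_u$, and we put $\Lambda=\log(\tau_u/\bmin)$. The profile is any non-increasing function on $(0,\infty)$ with
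\begin{equation}\label{eq:reg}
m(\beta/2)\le16\,m(\beta),\qquad m(\beta)\ge C_0\Lambda.
\end{equation}
Here $c_0$ is a small absolute constant and $C_0$ is a large one.

\subsection{Upper Bound}

Calling the most accurate estimator at every step is wasteful. We call a crude one at every step and correct its bias occasionally. Let $T=2^J$ be the smallest power of two with $T\ge8\sqrt{\tau_u/\alpha}$. For $0\le j\le J$, let $g_j$ be a gradient estimator with error $b_j=2^{j/2}\alpha/(80\sqrt J)$.

\medskip
\noindent\textbf{Algorithm 1} (Multilevel AGD).
\begin{enumerate}
\item Draw independent $B_{kj}\sim\mathrm{Bernoulli}(2^{j-J})$ for $k\in[T]$ and $0\le j<J$.
\item If $\sum_kB_{kj}>6J2^j$ for some $j$, return a minimizer of $\ip{g_0(\theta_0)}{\cdot}$ over $\cC$.
\item Otherwise, return $\theta_T$ from \eqref{eq:agd}, run with
\[
G_k=g_J(y_k)+\sum_{j:\,B_{kj}=1}2^{J-j}\big(g_j(y_k)-g_{j+1}(y_k)\big).
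\]
\end{enumerate}
Each occurrence of an estimator is a separate call. It uses fresh samples in regime (S), and a share of the privacy budget in regimes (P) and (A). The following guarantee is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
In every model with profile $m$, Algorithm 1 has the required privacy and expected excess risk at most $\alpha$, provided that
\[
\text{(S)}\ \ n\ge C\Lambda^4\,\Phi_1(\alpha),\qquad
\text{(P)}\ \ n\ge\frac{C\Lambda^4\,\Phi_1(\alpha)}{\epsilon},\qquad
\text{(A)}\ \ n\ge\frac{C\Lambda^4\log^{3/2}(1/\delta)\,\Phi_{1/2}(\alpha)}{\epsilon}.
\]
\end{theorem}

\subsection{Lower Bound}

The next theorem applies to all estimators, including those that never compute a gradient. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $m$ satisfy \eqref{eq:reg}, and let $\delta\le\epsilon^2\sqrt{\alpha/\tau_u}$. In each regime, there is a model with convex losses and profile $m$ for which the following holds. If an estimator with the required privacy has expected excess risk at most $\alpha$ on all instances at sample size $n$, then
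\[
\text{(S)}\ \ n\ge\frac{c\,\Phi_1(\alpha)}{\Lambda},\qquad
\text{(P)}\ \ n\ge\frac{c\,\Phi_1(\alpha)}{\epsilon},\qquad
\text{(A)}\ \ n\ge\frac{c\,\Phi_{1/2}(\alpha)}{\Lambda\epsilon}.
\]
In regime (P), the dimension is polynomial in $\tau_u/\alpha$ and $m(\alpha)$.
\end{theorem}

\subsection{Comparisons}

Replacing AGD by projected gradient descent in Algorithm 1 extends the range in \eqref{eq:Phi} to $t\le\tau_u/\alpha$. This gives the last three entries in the GD column of Table~\ref{tab}. Acceleration improves the guarantee exactly when the longer range increases the maximum. We give three examples, omitting logarithmic factors.

\paragraph{Heavy tails.}
For $m(\beta)=\sigma^2/\beta^2+m_0$ in regime (S), the optimal sample size is $\sigma^2/\alpha^2+m_0\sqrt{\tau_u/\alpha}$. The variance is paid for once, whereas the minimum batch size $m_0$ is paid at every iteration.

\paragraph{Pure privacy.}
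For $m(\beta)=1/\beta+C_0\Lambda$ and $\tau_u=1$, the maximum is attained at the last $t$. The optimal excess risk is $(n\epsilon)^{-4/5}$, so acceleration changes the leading exponent.

\paragraph{Approximate privacy.}
For $m(\beta)=K/\beta+m_0$, the optimal sample size is $K/(\alpha\epsilon)+m_0(\tau_u/\alpha)^{1/4}/\epsilon$. The first term is the one produced by the Gaussian mechanism, and it does not depend on the optimizer. This is consistent with the fact, noted in \cite{ML}, that unaccelerated methods \cite{BST,FKT} match or improve several of their private rates. The second term is what advanced composition gives when applied to AGD, and it cannot be improved.

\section{Conclusion}

We have shown that the link between iteration count and sample size proposed in \cite{ML} is an information-theoretic fact. Under the assumptions that gradient-based estimators rely on, Nesterov's iteration count determines the worst-case sample complexity, with or without privacy.

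These statements concern the worst case over models, and particular models can be easier. The dimension in Theorem~\ref{thm:main}, and in regimes (S) and (A) of Theorem~\ref{thm:lower}, is more than exponential in the length of the chain. We do not know whether polynomial dimension suffices there. We also do not know the minimax rate when each nonconvex loss is itself $O(\tau_u)$-smooth. Finally, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by logarithmic factors.

\appendix

\section{Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:agd}}

Let $\theta_*$ be a minimizer, $A_k=k(k+1)/2$, $\Delta_k=F(\theta_k)-F(\theta_*)$, and $d_k=\xi_k-\xi_{k-1}$. Since $\theta_k-y_k=(k/A_k)d_k$, smoothness and convexity give
\[
A_k\Delta_k\le A_{k-1}\Delta_{k-1}+k\ip{G_k-e_k}{\xi_k-\theta_*}+\tau_u\|d_k\|^2.
\]
The projection step and Young's inequality give
\begin{align*}
k\ip{G_k}{\xi_k-\theta_*}&\le\tfrac1{2h}\big(\|\xi_{k-1}-\theta_*\|^2-\|\xi_k-\theta_*\|^2-\|d_k\|^2\big),\\
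-k\ip{e_k}{\xi_k-\theta_*}&\le-k\ip{e_k}{\xi_{k-1}-\theta_*}+hk^2\|e_k\|^2+\tfrac1{4h}\|d_k\|^2.
\end{align*}
The total coefficient of $\|d_k\|^2$ is non-positive because $h\le1/(4\tau_u)$. Summing over $k$ yields $A_T\E\Delta_T\le2/h+2bA_T+hs^2T^3$, and the choice of $h$ proves the claim. \qed

\subsection{The Chain}

Fix $T\ge2$ and put $\chi=1/(16T^{3/2})$. For $a\in\R^T$, define
\[
Q(a)=\max_{w\ge0,\ \sum_tw_t=1}\Big\{\sum_{t=1}^Tw_t\big(4\chi(T-t)-a_t\big)-\frac\chi2\|w\|^2\Big\},
\]
and let $w(a)$ be the maximizer. Given Euclidean spaces $E_1,\dots,E_T$ and unit vectors $v_t\in E_t$, define on their orthogonal sum
\[
a_t(\theta)=\ip{\theta}{v_t},\qquad F_v(\theta)=Q(a(\theta)),\qquad\theta^\circ=T^{-1/2}\textstyle\sum_tv_t.
\]
Whenever the chain is used, $\theta_t$ denotes the component of $\theta$ in $E_t$.

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{enumerate}
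\item[(i)] $F_v$ is convex, $1$-Lipschitz and $(1/\chi)$-smooth, with $\nabla F_v(\theta)=-\sum_tw_t(a(\theta))v_t$.
\item[(ii)] If all entries of $a$ are at least $-\chi$ and $a_t<2\chi$, then $w_s(a)=0$ for $s>t$. On the set of such $a$, the vector $w(a)$ is a $(1/\chi)$-Lipschitz function of $(a_1,\dots,a_t)$.
\item[(iii)] $F_v(\theta)-F_v(\theta^\circ)\ge\frac{3}{4\sqrt T}-\min_ta_t(\theta)$ for all $\theta$.
\item[(iv)] If $\|\theta\|\le1$ and $\|v_t-v_t'\|\le\eta$ for all $t$, then $|F_v(\theta)-F_{v'}(\theta)|\le\eta$ and $\|\nabla F_v(\theta)-\nabla F_{v'}(\theta)\|\le2\eta/\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximand is $\chi$-strongly concave in $w$, so $\nabla Q=-w$ is $(1/\chi)$-Lipschitz. Together with $\|w\|\le1$, this gives (i). It also gives (iv), since $a(\theta)$ changes by at most $\eta$ in norm.

For (ii), suppose that $w_s>0$ with $s>t$. Moving mass from $s$ to $t$ cannot increase the maximand, so $a_t\ge a_s+4\chi(s-t)-\chi w_t\ge2\chi$, a contradiction. Thus $w(a)$ is the maximizer over a face that involves only $a_1,\dots,a_t$.

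For (iii), use $Q(a)\ge-a_t-\chi/2$, $F_v(\theta^\circ)\le4\chi(T-1)-T^{-1/2}$, and $4\chi T=1/(4\sqrt T)$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\|\theta\|\le1$. If $K$ unit vectors have pairwise inner products at most $\chi^2/2$, and each has inner product at least $\chi$ with $\theta$, then $K\le2/\chi^2$.
\end{lemma}

\begin{proof}
The squared norm of their sum is at least $K^2\chi^2$ and at most $K+K^2\chi^2/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:moment}}\label{app:moment}

\subsection{One Sample per Direction}

The following proposition is the core of the argument.

\begin{prop}\label{prop:share}
Let $T\ge2$ and $\eta>0$. There exist
\begin{itemize}
\item finite sets $I_t,A_t$, and spaces $E_t=\R^{I_t\times A_t}$ with $\ip{\theta_t}{\theta_t'}=|I_t|^{-1}\sum_{u,b}\theta_t(u,b)\theta_t'(u,b)$;
\item a random parameter $x$ with finite range, and unit vectors $v_t(x)\in E_t$ with entries in $\{0,1\}$;
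\item distributions $P_x$ on a finite set, and continuously differentiable functions $f(\cdot,z)$ on $\bigoplus_tE_t$,
\end{itemize}
with the following properties.
\begin{enumerate}
\item[(a)] For every $x$, we have $\E_{P_x}f(\cdot,z)=F_{v(x)}$. Moreover, $\E_{P_x}\|\nabla f(\theta,z)-\nabla F_{v(x)}(\theta)\|^2\le\eta$ whenever $\|\theta\|\le1$ and all entries of $\theta$ are at least $-\chi$.
\item[(b)] If $n<t\le T$, and $\hat\theta$ is computed from $n$ samples from $P_x$ with $\|\hat\theta\|\le1$, then $\E\ip{\hat\theta}{v_t(x)}\le\eta$. The expectation includes $x$.
\item[(c)] With a probability $\rho>0$ that does not depend on $x$, a sample from $P_x$ is $x$ itself.
\end{enumerate}
\end{prop}

\begin{proof}
In this proof, $\lesssim$ hides factors that depend only on $T$.

\paragraph{Step 1: Nodes and tokens.}
Let $\gamma>0$ be small. For $t=1,\dots,T-1$, define in turn
\[
k_t=\lceil Td_1\cdots d_{t-1}/\gamma^2\rceil,\qquad d_t=\lceil k_t/\gamma^2\rceil.
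\]
Let $D$ be a large integer. The sets of \emph{nodes} are $I_T=\{*\}$ and
\[
I_t=[D]\times[k_t]\times I_{t+1}^{d_t},\qquad t<T.
\]
For $u=(\ell,j,u_1,\dots,u_{d_t})\in I_t$, we call $u_1,\dots,u_{d_t}$ its \emph{successors}.

Let $q_1,\dots,q_T$ be large primes, and put $A_t=\mathbb F_{q_t}^T$. For $t<T$, identify the set of messages $M_t=(A_{t+1}\cup\{\bot\})^{d_t}$ with a subset of $\mathbb F_{q_t}$. The parameters will be fixed in the order $\gamma,D,q_T,q_{T-1},\dots,q_1$.

The parameter $x$ assigns an independent uniform \emph{token} $x(u)\in A_t$ to each $u\in I_t$, for every $t$. We set $v_t(u,b)=\one\{b=x(u)\}$.

\paragraph{Step 2: Records.}
To generate a record, draw for each $t<T$ a uniform function $\nu_t:[D]\to[k_t]$ and a uniform vector $r_t\in A_t$, all independently. A node $(\ell,j,\dots)\in I_t$ is \emph{marked} if $\nu_t(\ell)=j$. A node is \emph{hidden} if it is marked or has a hidden successor. The node $*$ is not hidden.

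Exactly a $1/k_t$ fraction of $I_t$ is marked. By a union bound over successors, the hidden fraction of $I_t$ is at most
\begin{equation}\label{eq:hidden}
\sum_{s=t}^{T-1}\frac{d_t\cdots d_{s-1}}{k_s}\le\gamma^2.
\end{equation}
For a marked $u\in I_t$, let $\mu(u)\in M_t$ have $i$th entry $\bot$ if $u_i$ is hidden, and $x(u_i)$ otherwise. The record consists of
\begin{itemize}
\item all $\nu_t$ and $r_t$;
\item the tokens of the nodes of $I_1$ that are not hidden;
\item the ciphertext $y(u)=r_t\cdot x(u)+\mu(u)\in\mathbb F_{q_t}$ for every $t<T$ and every marked $u\in I_t$.
\end{itemize}

\paragraph{Step 3: Secrecy.}
Take $n<T$ independent records. With probability at least $1-T^2/\min_sq_s$, their vectors $r_t$ are linearly independent for every $t$. Condition on all the $\nu_t$ and $r_t$, and assume that this event holds.

Let $N(u)$ be the number of records for which $u$ is not hidden. Call $u\in I_t$ \emph{secret} if $N(u)<t$. No record contains the token of a secret node of $I_1$. Every node of $I_t$ with $t>n$ is secret.

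Suppose that the message at $u\in I_t$ in some record contains the token of a secret successor $u'$. Every record that hides $u'$ also hides $u$. In addition, this particular record hides $u$ and does not hide $u'$. Hence $N(u)\le N(u')-1<t$. In other words, \emph{secret tokens are encrypted only under secret tokens}.

Now condition also on all non-secret tokens. Let $X_t$ be the secret tokens of level $t$, and let $Y_t$ be the ciphertexts at the secret nodes of level $t$. Everything in the records except $Y_1,\dots,Y_{T-1}$ is now constant.

The vector $Y_t$ is a function of $(X_t,X_{t+1})$. By linear independence, it is uniform given $(X_{t+1},\dots,X_T)$. By induction on $t$, the vector $(Y_1,\dots,Y_{t-1})$ is therefore independent of $(X_t,\dots,X_T)$.

Let $t>n$. Given the records and $X_{t+1},\dots,X_T$, each token of level $t$ is thus uniform on an affine subspace of $\mathbb F_{q_t}^T$ of codimension at most $n<T$. Its posterior probabilities are at most $1/q_t$, so the posterior mean of $v_t$ has norm at most $q_t^{-1/2}$. For every estimator in the unit ball, we conclude that
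\begin{equation}\label{eq:secrecy}
\E\ip{\hat\theta}{v_t}\le q_t^{-1/2}+T^2/\min_sq_s.
\end{equation}

\paragraph{Step 4: The loss.}
Fix a continuously differentiable $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, and $|\psi'|\le4$. Say that $b\in A_t$ \emph{opens} a marked node $u\in I_t$ if $y(u)-r_t\cdot b\in M_t$. Let $O_i(u,b')$ be the set of $b$ that open $u$ and produce a message whose $i$th entry is $b'$. For $u'\in I_{t+1}$ and $b'\in A_{t+1}$, define the vote
\[
V_t(u',b')=\frac1{d_t}\sum_{i=1}^{d_t}\ \avg_{u\text{ marked},\ u_i=u'}\ \sum_{b\in O_i(u,b')}\psi\big(2\theta_t(u,b)/\chi\big).
\]
Let $\hat v_1$ be $v_1$ with its hidden nodes set to zero. Put
\[
\hat v_{t+1}(u',b')=\psi\big(16V_t(u',b')/\chi^2\big),\qquad\hat a_t(\theta)=\ip{\theta_t}{\hat v_t},\qquad f(\theta,z)=Q(\hat a(\theta)).
\]
The function $f(\cdot,z)$ is continuously differentiable and is determined by the record $z$. Note that $\hat v_{t+1}$ depends on $\theta$ only through $\theta_t$.

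\paragraph{Step 5: Two good events.}
Fix $x$, and fix $\theta$ as in (a). Let $h_t(u)=\psi(2\theta_t(u,x(u))/\chi)$.

Let $\Omega_1$ be the event that no marked node $u\in I_t$ is opened by a token $b\ne x(u)$ with $\theta_t(u,b)>\chi/8$, for any $t$. There are at most $64|I_t|/\chi^2$ such pairs $(u,b)$ at level $t$. For each of them, $r_t\cdot(x(u)-b)$ is uniform given the functions $\nu_s$. Hence
\[
\mathbb P(\Omega_1^c)\lesssim\sum_{t<T}|I_t|\,|M_t|/q_t.
\]

Let $\Omega_2$ be the event that the average of $h_t$ over marked nodes is at least $\chi^2/8$, for every $t<T$ with $a_t(\theta)\ge\chi$. For such $t$, the function $u\mapsto\theta_t(u,x(u))$ has mean at least $\chi$ and mean square at most $1$. By Cauchy-Schwarz, it is at least $\chi/2$ on at least a $\chi^2/4$ fraction of $I_t$. The average of $h_t$ over marked nodes is thus an average of $D$ independent $[0,1]$-valued variables, one for each $\ell$, with expectation at least $\chi^2/4$. Hoeffding's inequality gives
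\[
\mathbb P(\Omega_2^c)\le Te^{-D\chi^4/32}.
\]

\paragraph{Step 6: The gradient on the good events.}
For a function $h$ on the marked nodes of $I_t$, define
\[
(Kh)(u')=\frac1{d_t}\sum_{i=1}^{d_t}\ \avg_{u\text{ marked},\ u_i=u'}h(u),\qquad u'\in I_{t+1}.
\]
The successors of a uniform marked node are independent and uniform. The centered conditional expectations of $h$ given each successor are therefore orthogonal, and their variances sum to at most $\mathrm{Var}(h)$. By Jensen's inequality,
\begin{equation}\label{eq:sampler}
\avg Kh=\avg h,\qquad\mathrm{Var}(Kh)\le\mathrm{Var}(h)/d_t.
\end{equation}

On $\Omega_1$, wrong tokens contribute no votes in a neighborhood of $\theta$. In that neighborhood,
\begin{equation}\label{eq:ideal}
\hat v_{t+1}(u',b')=v_{t+1}(u',b')\,\one\{u'\text{ not hidden}\}\,\psi\big(16(Kh_t)(u')/\chi^2\big).
\end{equation}
In particular, $\hat a_s(\theta)\ge-\chi$ for all $s$.

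Assume also $\Omega_2$, and let $t<T$ satisfy $a_t(\theta)\ge\chi$. By \eqref{eq:sampler} and Chebyshev's inequality, the set $W=\{u':(Kh_t)(u')<\chi^2/16\}$ is a fraction $\lesssim1/d_t$ of $I_{t+1}$. Outside $W$, the last factor of \eqref{eq:ideal} equals $1$ and has zero derivative. Together with \eqref{eq:hidden}, this gives $\|\hat v_{t+1}-v_{t+1}\|\lesssim\gamma$.

It remains to differentiate $\hat a_{t+1}$ in a unit direction of $E_t$. The corresponding derivative $h'$ of $h_t$ has mean square $\lesssim1$ over $I_t$, and hence $\lesssim k_t$ over the marked nodes. Apply Cauchy-Schwarz with $\|\theta_{t+1}\|\le1$, and split $Kh'$ into its mean and its centered part. By \eqref{eq:sampler}, the derivative of $\hat a_{t+1}$ is in absolute value
\[
\lesssim\Big(\avg_{u'}\one_W(u')(Kh')(u')^2\Big)^{1/2}\lesssim\sqrt{k_t/d_t}\le\gamma.
\]

Let $t_0$ be the first index with $a_{t_0}(\theta)<\chi$, or $T$ if there is none. Using \eqref{eq:hidden} for $t=1$, we have shown that
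\[
|\hat a_t(\theta)-a_t(\theta)|\lesssim\gamma,\qquad\|\nabla\hat a_t(\theta)-v_t\|\lesssim\gamma,\qquad\forall t\le t_0.
\]
For small $\gamma$, Lemma~\ref{lem:chain}(ii) shows that $w(a)$ and $w(\hat a)$ are supported on $[t_0]$ and differ by $\lesssim\gamma$. When $t_0=T$, the Lipschitz property of $w$ gives this directly. Since $\nabla f=-\sum_tw_t(\hat a)\nabla\hat a_t$, we obtain
\begin{equation}\label{eq:good}
\|\nabla f(\theta,z)-\nabla F_v(\theta)\|\lesssim\gamma\qquad\text{on }\Omega_1\cap\Omega_2.
\end{equation}

\paragraph{Step 7: The bad events.}
We need a bound on $\nabla f$ that does not depend on the primes. Let $H=|I_1|=\max_t|I_t|$. The entries of a vector of norm at most $1$ are bounded by $\sqrt H$. Only $\lesssim H$ pairs $(u,b)$ have $\theta_t(u,b)\ge\chi/4$, and each enters the votes with total weight at most $1$.

The votes therefore sum to $\lesssim H$, and the absolute values of their derivatives in a unit direction sum to $\lesssim H^{3/2}$. Since $\psi(s)\le2s$ for $s\ge0$, we get $\|\hat v_t\|^2\lesssim H$. It follows that $\|\nabla f(\theta,z)\|\lesssim H^2$ for every record. With \eqref{eq:good}, this gives
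\[
\E\|\nabla f(\theta,z)-\nabla F_v(\theta)\|^2\lesssim\gamma^2+H^4e^{-D\chi^4/32}+H^5\sum_{t<T}|M_t|/q_t.
\]
For fixed $\gamma$, the number $H$ is a polynomial in $D$. Among the primes, $|M_t|$ depends only on $q_{t+1}$. Given $\rho\in(0,1)$, we can thus choose $\gamma,D,q_T,\dots,q_1$ in this order so that the last expectation is at most $\rho^4$ and the right side of \eqref{eq:secrecy} is at most $\rho$.

\paragraph{Step 8: Removing the bias.}
Let $\bar f_x$ be the expectation of $f(\cdot,z)$ over records. Then $\|\nabla\bar f_x(\theta)-\nabla F_v(\theta)\|\le\rho^2$. Under $P_x$, let the sample be a record with probability $1-\rho$, and $x$ itself with probability $\rho$. Define
\[
f(\cdot,x)=\bar f_x+(F_{v(x)}-\bar f_x)/\rho.
\]
The mean of $f$ under $P_x$ is exactly $F_{v(x)}$. The gradient error of the new sample is at most $\rho$, so the mean square error is at most $\rho^2$. The probability that one of $n$ samples equals $x$ is at most $T\rho$, so the expectation in (b) is at most $(T+1)\rho$. Any $\rho\le\eta/(T+1)$ completes the proof.
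\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bound is Lemma~\ref{lem:agd} with $T=n$, $G_k=\nabla\cL(y_k,z_k)$, $s=\sigma$, and $b=0$.

For the second lower bound, take $p=1$, $\cL(\theta,z)=z\theta$, and $z\sim N(\pm\sigma/(2\sqrt n),\sigma^2)$. By Pinsker's inequality, the two laws of the sample are within total variation $1/2$. The average of the two expected excess risks is then at least $\sigma/(4\sqrt n)$.

For the first lower bound, we extend Proposition~\ref{prop:share} to the whole ball. Define
\[
\omega(s)=\begin{cases}0,&s\ge0,\\ s^2/(2\chi),&-\chi\le s\le0,\\ -s-\chi/2,&s\le-\chi,\end{cases}\qquad\qquad\varsigma(s)=s+\omega(s),
\]
and apply both maps entrywise. We have $\varsigma\ge-\chi/2$, $|\varsigma(s)|\le|s|$, and $0\le\varsigma'\le1$. With $\one$ the all-ones vector, put
\[
\tilde f(\theta,z)=f(\varsigma(\theta),z)+\ip{\omega(\theta)}{\one},\qquad\tilde F_v(\theta)=F_v(\varsigma(\theta))+\ip{\omega(\theta)}{\one}.
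\]
Then $\E\tilde f=\tilde F_v$. By the chain rule, the variance of $\nabla\tilde f$ is at most $\eta$ throughout the unit ball.

The function $\tilde F_v$ is convex. Indeed, it is a maximum over $w$ of an affine function plus $\sum_t\ip{\omega(\theta_t)}{\one-w_tv_t}$. Here $\omega$ is convex, and the entries of $\one-w_tv_t$ are non-negative.

It is also $(2/\chi)$-smooth. Its gradient has $t$th block $(\one-w_tv_t)\,\omega'(\theta_t)-w_tv_t$, with entrywise products and $w=w(a(\varsigma(\theta)))$. The blocks at two points $\theta$ and $\bar\theta$ differ by
\[
(\one-w_tv_t)\big(\omega'(\theta_t)-\omega'(\bar\theta_t)\big)-(w_t-\bar w_t)\,v_t\,\varsigma'(\bar\theta_t).
\]
Taken over all blocks, each of the two terms has norm at most $\|\theta-\bar\theta\|/\chi$.

Now take $T=n+1$ and $\cL=(\tau_u\chi/2)\tilde f$. Choose $\eta\le1/(4\sqrt T)$ small enough for \eqref{eq:var}. We have $\tilde F_v(\hat\theta)\ge F_v(\varsigma(\hat\theta))$ and $\tilde F_v(\theta^\circ)=F_v(\theta^\circ)$. Apply Lemma~\ref{lem:chain}(iii) and Proposition~\ref{prop:share}(b) to $\varsigma(\hat\theta)$. The excess risk, averaged over $x$ and the data, is at least
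\[
\frac{\tau_u\chi}{2}\Big(\frac3{4\sqrt T}-\eta\Big)\ge\frac{\tau_u}{64T^2}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:sc}}\label{app:sc}

Take $T=2n$ and $\cL=(\sqrt T/2)\tilde f+\|\theta\|^2/2$, with $\eta$ small. The risk is $1$-strongly convex, and its smoothness is at most $1+\sqrt T/\chi=1+64n^2$. Define
\[
w_t=\frac1T+\frac{4\chi\,((T+1)/2-t)}{\chi+\sqrt T/2},\qquad\theta_*=\frac{\sqrt T}2\sum_tw_tv_t.
\]
Then $\sum_tw_t=1$ and $|w_t-1/T|\le1/(4T)$. Also, $4\chi(T-t)-a_t(\theta_*)-\chi w_t$ does not depend on $t$, so $w=w(a(\theta_*))$. Since $\theta_*$ has non-negative entries, it follows that $\nabla\cR(\theta_*)=0$. Moreover, $\|\theta_*\|\le5/8$.

The unit vector $e=n^{-1/2}\sum_{t>n}v_t$ satisfies $\ip{\theta_*}{e}\ge3/(8\sqrt2)>0.26$. Proposition~\ref{prop:share}(b) gives $\E\ip{\hat\theta}{e}\le\eta\sqrt n$, which is below $0.01$ for small $\eta$. \qed

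\section{Proofs for Section~\ref{sec:general}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For small $c_0$, we have $b_0\ge\bmin$ and $J\le C\Lambda$.

\paragraph{Accuracy.}
First omit Step 2. Given the past, the mean of $G_k$ telescopes to $\E g_0(y_k)$, so its bias is at most $b_0$. The terms of $G_k$ are independent, so
\[
\E\|G_k-\nabla F(y_k)\|^2\le b_0^2+b_J^2+\sum_{j<J}2^{J-j}(b_j+b_{j+1})^2\le8JTb_0^2.
\]
Lemma~\ref{lem:agd} with $s^2=8JTb_0^2$ bounds the expected excess risk by $\alpha/4+19\sqrt Jb_0\le\alpha/2$.

By the Chernoff bound, Step 2 is triggered with probability at most $J2^{-6J}\le T^{-2}$. Its output $\bar\theta$ satisfies
\[
F(\bar\theta)-F(\theta_*)\le\ip{\nabla F(\bar\theta)-g_0(\theta_0)}{\bar\theta-\theta_*},
\]
which has expectation at most $4\tau_u+2b_0$. Since the excess risk is non-negative, the total is at most $\alpha/2+(4\tau_u+2b_0)/T^2\le\alpha$.

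\paragraph{Cost.}
The algorithm calls $g_j$ at most $n_j=12J2^j$ times. By \eqref{eq:reg}, we have $m(b_j)\le CJ^2m(\alpha2^{j/2})$. Since $2^j\le16\sqrt{\tau_u/\alpha}$ and $m$ is non-increasing,
\[
\sum_jn_jm(b_j)\le CJ^4\,\Phi_1(\alpha),\qquad\Big(\sum_jn_jm(b_j)^2\Big)^{1/2}\le CJ^3\,\Phi_{1/2}(\alpha).
\]
The first inequality proves (S).

For privacy, condition on the variables $B_{kj}$, which do not depend on the data. In regime (P), give each call to $g_j$ the budget $m(b_j)/n$, and use the first inequality again. In regime (A), give it the budget $(m(b_j)\log(1/\delta')/n,\ \delta')$ with $\delta'=\delta/(2\sum_jn_j)$. Then $\log(1/\delta')\le CJ\log(1/\delta)$. The second inequality and \eqref{eq:comp} with $\delta_0=\delta/2$ complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix an integer $T$ with $48^2\le T\le\sqrt{\tau_u/\alpha}/36$, and put $\Gamma=80\alpha\sqrt T$. Then $\Gamma F_v$ is $\tau_u$-smooth, and its gradients have norm at most $\Gamma\le\tau_u$. We will prove the three bounds with $T^sm(\Gamma)$ in place of $\Phi_s(\alpha)$. This suffices by \eqref{eq:reg}, since every $t$ in \eqref{eq:Phi} is within a constant factor of such a $T$.

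In all three models, the vectors $v_t$ have non-negative entries, and $\cC$ is the non-negative part of the unit ball. We use two observations.

First, the zero vector estimates the gradient with error $\Gamma$. Since $m$ is non-increasing, the profile is verified once we achieve error $\bmin$ at the sample sizes prescribed by $m(\Gamma)$.

Second, if some $a_t(\hat\theta)<\chi$, then the excess risk for $\Gamma F_v$ is at least $20\alpha$ by Lemma~\ref{lem:chain}(iii). By Markov's inequality,
\begin{equation}\label{eq:heavy}
\E\,\Gamma F_v(\hat\theta)-\min_\cC\Gamma F_v\le2\alpha\quad\Longrightarrow\quad\mathbb P\big(a_t(\hat\theta)\ge\chi\text{ for all }t\big)\ge0.9.
\end{equation}

\subsubsection{No Privacy}

Use Proposition~\ref{prop:share} with small $\eta$, and put $\lambda=3\Lambda/m(\Gamma)\le1$. A sample is drawn from $P_x$ with probability $\lambda$, and is blank otherwise. Its loss is $\Gamma F_{v(x)}/(\lambda\rho)$ if the sample is $x$ itself, and zero otherwise. This loss is convex, and the risk is $\Gamma F_{v(x)}$.

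To estimate a gradient, return $\Gamma\nabla f(\theta,z)$ for the first non-blank sample $z$, or zero if there is none. With at least $m(\Gamma)$ samples, the mean square error is at most $\Gamma^2(\eta+e^{-3\Lambda})\le\bmin^2$.

If $n\le T/(2\lambda)$, then with probability at least $1/2$ there are fewer than $T$ non-blank samples. Given this event, Lemma~\ref{lem:chain}(iii) and Proposition~\ref{prop:share}(b) show that the expected excess risk is at least $\Gamma/(2\sqrt T)=40\alpha$. Hence $n>Tm(\Gamma)/(6\Lambda)$. \qed

\subsubsection{Pure Privacy}

Let $B=\lfloor e^{m(\Gamma)/4}\rfloor$. For each $t$, assign non-negative unit vectors in $E_t$ to the strings in $[B]^t$, with pairwise inner products at most $\chi^2/2$. Dimension $O(T\chi^{-4}\log B)$ suffices. To see this, take normalized one-hot encodings of random words of length $CT\chi^{-2}\log B$ over $\lceil4/\chi^2\rceil$ letters, and apply Chernoff and union bounds.

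A record is a string $x\in[B]^T$. Its loss is $\Gamma F_{v(x)}$, where $v_t(x)$ is the vector assigned to the prefix $(x_1,\dots,x_t)$. A dataset is admissible if all its records are equal. Call a prefix \emph{heavy} for $\theta$ if its vector has inner product at least $\chi$ with $\theta$. By Lemma~\ref{lem:cap}, there are at most $2/\chi^2$ heavy prefixes of each length.

By Lemma~\ref{lem:chain}(ii), $\nabla F_{v(x)}(\theta)$ is determined by the shortest prefix of $x$ that is not heavy, or by $x$ if all prefixes are heavy. This string extends an empty or heavy prefix by one letter. At each $\theta$, there are thus at most $M=2TB/\chi^2$ possible gradients.

Select one of them with probability proportional to $e^{\epsilon N/2}$, where $N$ is the number of records with that gradient. This is $\epsilon$-DP \cite{MT}. On admissible data with $\epsilon n\ge m(\Gamma)$, its mean square error is at most
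\[
4\Gamma^2Me^{-\epsilon n/2}\le8\tau_u^2T\chi^{-2}e^{-m(\Gamma)/4}\le\bmin^2,
\]
where we used $\log(8T\chi^{-2})\le C\Lambda$ and $m(\Gamma)\ge C_0\Lambda$.

Now let $\hat\theta$ be accurate and $\epsilon$-DP. By \eqref{eq:heavy}, on $n$ copies of $x$, the string $x$ is heavy for $\hat\theta$ with probability at least $0.9$. By group privacy, this probability is at least $0.9e^{-\epsilon n}$ on any fixed dataset of size $n$. Summing over $x$ gives $0.9B^Te^{-\epsilon n}\le2/\chi^2$. Hence $\epsilon n\ge cTm(\Gamma)$. \qed

\subsubsection{Approximate Privacy}

Under approximate privacy, a record shared by everyone can simply be released. We therefore need directions that are costly to find, but almost free to refine once a correlated point is known. Graphs of large girth have this property, which is familiar in coarse geometry \cite{Willett}. The covering graph below is the one used in \cite{AGS,Ostrovskii}.

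\begin{lemma}\label{lem:graph}
For every $\eta\in(0,1)$, there are a finite $10$-regular graph and non-negative unit vectors $\phi(u)$, indexed by its vertices, with the following properties. Adjacent vertices satisfy $\|\phi(u)-\phi(u')\|\le\eta$. For every $\|\theta\|\le1$, the set $\{u:\ip{\theta}{\phi(u)}\ge\chi\}$ induces a forest.
\end{lemma}

\begin{proof}
Choose integers $K>2/\chi^2$ and $R$ with $(1-\eta^2/2)^R\le\chi^2/2$. Let $(U,\mathcal E)$ be a finite $10$-regular graph of girth greater than $KR$ \cite{ES}. The new graph has vertex set $U\times\mathbb F_2^{\mathcal E}$. For each edge $e=\{i,j\}\in\mathcal E$ and each $\xi\in\mathbb F_2^{\mathcal E}$, join $(i,\xi)$ to $(j,\xi+\one_e)$.

Take non-negative unit vectors $o_0,o_1\in\R^2$ with inner product $1-\eta^2/2$, and put $\phi(i,\xi)=\bigotimes_eo_{\xi_e}$. Two such vectors have inner product $(1-\eta^2/2)^d$, where $d$ is the Hamming distance between the second coordinates. This gives the first property.

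A cycle projects to a closed non-backtracking walk in $(U,\mathcal E)$. Its length exceeds $KR$, and its first $KR$ steps use distinct edges. The vertices at positions $0,R,\dots,(K-1)R$ therefore have pairwise Hamming distance at least $R$. By Lemma~\ref{lem:cap}, they cannot all have inner product at least $\chi$ with $\theta$.
\end{proof}

\paragraph{The model.}
Each $E_t$ is a copy of the space in Lemma~\ref{lem:graph}, with $\eta$ chosen below. A record consists of a weight $\lambda\ge0$ and vertices $u=(u_1,\dots,u_T)$. Its loss is $\lambda\Gamma F_{\phi(u)}$, where $\phi(u)=(\phi(u_t))_t$.

Let $r=m(\Gamma)/(C_0\Lambda)\ge1$ and $k=\lceil n/r\rceil$. A dataset of size $n$ is admissible if two conditions hold. First, $k$ \emph{active} records have weight $n/k$, and the others have weight zero. Second, there are edges $e_1,\dots,e_T$ such that $u_t\in e_t$ for every active record and every $t$. The objective is then the average of $\Gamma F_{\phi(u)}$ over the active records.

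\paragraph{Estimating one gradient.}
Fix $\theta\in\cC$ and a large integer $\ell$. Draw $\chi'$ uniformly from $[\chi,2\chi]$ and $j$ uniformly from $[\ell]$. The set $U_t=\{u:\ip{\theta_t}{\phi(u)}\ge\chi'\}$ induces a forest, which we root by a fixed rule. For $u\in U_t$, let $\bar u$ be its nearest ancestor, possibly itself, that is a root or has depth congruent to $j$ modulo $\ell$.

For a record of positive weight, let $t_0$ be the first index with $u_{t_0}\notin U_{t_0}$, or $T$ if there is none. Its \emph{summary} is $(\bar u_1,\dots,\bar u_{t_0-1},u_{t_0})$. By Lemma~\ref{lem:chain}(ii), the gradient $\Gamma\nabla F_{\phi(u')}(\theta)$ is the same for all $u'$ that begin with this summary. On admissible data, Lemma~\ref{lem:chain}(iv) shows that this gradient is within $2\Gamma\ell\eta/\chi$ of the gradient of the objective.

Add Laplace noise of scale $2/\epsilon$ to the count of each summary that occurs. Keep the summaries whose noisy count exceeds $1+(2/\epsilon)\log(2/\delta)$. Return the gradient associated with the first kept summary in a fixed order, or zero if none is kept. This stable histogram \cite{Vadhan} is $(\epsilon,\delta)$-DP: replacing a record changes at most two counts by one, and a summary with count one is kept with probability $\delta/4$.

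The edge $e_t$ has exactly one endpoint in $U_t$ with probability at most $\eta/\chi$. If both endpoints lie in $U_t$, they receive different ancestors with probability at most $1/\ell$. When neither event occurs for any $t$, the active records have the same $t_0$ and at most two distinct summaries. One summary then has count at least $k/2$, and it is discarded with probability at most $(2/\delta)e^{-\epsilon k/4}$.

If $n\ge m(\Gamma)\log(1/\delta)/\epsilon$, then $\epsilon k\ge C_0\Lambda\log(1/\delta)$, so this last probability is at most $e^{-3\Lambda}$. The mean square error is therefore at most
\[
(2\Gamma\ell\eta/\chi)^2+\Gamma^2\big(T/\ell+T\eta/\chi+e^{-3\Lambda}\big).
\]
Choosing $\ell$ large and then $\eta$ small makes this at most $\bmin^2$. We also require $2\Gamma\eta\le\alpha$. These choices do not depend on $n$, $\epsilon$, or $\delta$, so the model has profile $m$.

\paragraph{Accuracy forces correlation with the data.}
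Independently for each $t$, draw a uniform directed edge $(u_t^0,u_t^1)$, and draw $p_t$ with density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. Draw independent $X_{it}\sim\mathrm{Bernoulli}(p_t)$ for $i\in[k]$. Give the $i$th active record the vertices $u_t^{X_{it}}$, and fix the inactive records arbitrarily.

Let $\hat\theta$ be accurate and $(\epsilon,\delta)$-DP. By Lemma~\ref{lem:chain}(iv), on each such dataset the premise of \eqref{eq:heavy} holds for both $v=\phi(u^0)$ and $v=\phi(u^1)$.

Root the forest $\{u:\ip{\hat\theta_t}{\phi(u)}\ge\chi\}$ by a fixed rule. Say that $u$ \emph{beats} a neighbor $u'$ if $u$ belongs to this forest and $u'$ is not its parent. Two neighbors cannot beat each other. Let $Z_t$ be the indicator that $u_t^1$ beats $u_t^0$, and let $\zeta_t(p)=\E[Z_t\mid p_t=p]$, which is a polynomial in $p$.

When $p_t=1$, the vertex $u_t^0$ is a uniform neighbor of $u_t^1$, independently of the data and of $\hat\theta$. Hence $\zeta_t(1)\ge0.9\cdot0.9=0.81$. By symmetry, $\zeta_t(0)\le0.19$. Put $S_{it}=(X_{it}-p_t)/\sqrt{p_t(1-p_t)}$. Differentiating the Bernoulli likelihood gives
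\begin{equation}\label{eq:corr}
\E\Big[Z_t\sum_{i=1}^kS_{it}\Big]=\int_0^1\frac{\sqrt{p(1-p)}\,\zeta_t'(p)}{\pi\sqrt{p(1-p)}}\,dp=\frac{\zeta_t(1)-\zeta_t(0)}{\pi}\ge\frac16.
\end{equation}

\paragraph{Privacy limits the correlation.}
Let $Y_i=\sum_tZ_tS_{it}$. Define $Y_i'$ with the same $S_{it}$, but with $Z$ computed after the $i$th record has been resampled. Given the edges and the $p_t$, the variables $S_{i1},\dots,S_{iT}$ are independent, with mean zero and variance one. They are also independent of the resampled $Z$. Hence
\[
\E Y_i'=0,\qquad\E Y_i'^2\le T,\qquad\E Y_i^2\le T^2.
\]
Apply privacy to the events $\{Y_i>s\}$ and $\{Y_i<-s\}$, and integrate over $0\le s\le M$. Bound the remaining tails using $(y-M)_+\le y^2/(4M)$. With $M=T/(2\sqrt\delta)$, this yields
\[
\E Y_i\le\frac{e^\epsilon-e^{-\epsilon}}2\,\E|Y_i'|+2\delta M+\frac{T^2}{2M}\le2\epsilon\sqrt T+2T\sqrt\delta\le4\epsilon\sqrt T,
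\]
where we used $\delta\le\epsilon^2/T$.

Summing \eqref{eq:corr} over $t$ gives $T/6\le4k\epsilon\sqrt T$. Thus $k\ge\sqrt T/(24\epsilon)\ge2$, and
\[
n>r(k-1)\ge\frac{\sqrt T\,m(\Gamma)}{48C_0\Lambda\epsilon}.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\end{document}
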